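# EM in Gaussian Latent Tree Models with Missing Leaves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dagan, Daskalakis and Kandiros proved that the population likelihood of a ferromagnetic Gaussian latent tree has only one non-trivial stationary point, provided that every sample reveals every leaf. We ask what happens when each sample reveals a random subset of the leaves. With one latent node the theorem holds for every distribution of that subset, and EM converges to the true parameters from every non-trivial initialization whenever they are identifiable. The reason is an explicit flow that improves the fit of all marginals at once. With two latent nodes the theorem fails: there can be a non-trivial spurious local maximum that attracts EM, even when complete samples have positive probability. If boundary points are allowed, spurious local maxima can occur on every sufficiently large binary tree.

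## 1 Introduction

The Expectation-Maximization (EM) algorithm of Dempster, Laird and Rubin (1977) handles two kinds of unobserved data: latent variables, which are never seen, and missing entries, which are seen in some samples only. Its best-known global guarantees concern the first kind (Xu, Hsu and Maleki, 2016; Daskalakis, Tzamos and Zampetakis, 2017).

Dagan, Daskalakis and Kandiros (2022) obtained such guarantees for Gaussian tree models whose internal nodes are latent. Call a parameter *non-trivial* if all its edge correlations lie in $(0,1)$. They showed that, on any tree, a non-trivial truth is the only non-trivial stationary point of the population likelihood. For one latent node they also showed that EM converges to it.

Their samples contain all the leaves. In practice, a respondent may answer only part of a questionnaire, and a trait may be measured on only some species. The standard remedy is to maximize the likelihood of whatever was recorded. For factor models, this approach has been studied with regard to algorithms and identifiability (Finkbeiner, 1979; Hirose et al., 2013; Vinci, 2024). The objective is now a weighted sum of likelihoods, one for each observed set of leaves. Each summand has a benign landscape, but their gradients might cancel at a wrong parameter.

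> **Main Question:** *Suppose that each sample reveals a random set of leaves, drawn independently of their values. Does the population likelihood remain free of spurious stationary points, whatever the distribution of this set? Does EM still find the truth?*

The answer depends on the number of latent nodes. The formal versions of the first result are Theorems 1 and 2.

**Informal Theorem 1.** *With one latent node and any distribution of the observed set, every non-trivial stationary point and every local maximum of the population likelihood is a global maximum. If the truth is identifiable, EM converges to it from every non-trivial initialization.*

The statement about stationary points also holds for the discrepancy functions of Swain (1975), which include generalized least squares and the reverse KL divergence. The formal version of the second result is Theorem 3.

**Informal Theorem 2.** *With two latent nodes, missing leaves can create a non-trivial spurious local maximum that attracts EM. Spurious local maxima, possibly on the boundary, can occur on every tree that has an edge with sufficiently many leaves on both sides.*

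Apart from Dagan et al., the closest work concerns positive rank-one matrix completion. Ma, Olshevsky, Saligrama and Szepesvári (2020) proved global convergence of gradient descent for a weighted squared loss on any connected non-bipartite graph of observed entries. Fattahi and Sojoudi (2020) excluded spurious local minima for the $\ell_1$ loss. We use the same graph condition, and we also compare the fit with the truth through coordinatewise ratios. Their losses are sums over matrix entries, whereas the likelihood couples all entries of an observed block through its inverse and has unknown noise variances.

Other recent landscape results concern binary latent trees near the truth (Clancy, Lyu and Roch, 2025) and heteroscedastic PCA (Wang, Chen, Jiang and Balzano, 2026). We know of no earlier answer to the question above.

Our counterexamples are very large, and their leaves go missing in a dependent way. We do not settle the case of independently missing leaves on general trees, or that of non-star trees with no edge as above.

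**Proof Ideas.** Dagan et al. reduce stationarity to a system of quadratic equations whose coefficients are the regression weights of the latent node on the leaves. Here those weights change with the observed set, so we look instead for one direction that improves all marginals. Let $\Sigma$ and $\Sigma^*$ be the fitted and true covariances, and let $P$ be the diagonal matrix of ratios of fitted to true loadings. The direction
$$\dot\Sigma=P(\Sigma^*-\Sigma)+(\Sigma^*-\Sigma)P$$
is tangent to the model, and it has the same form on every principal submatrix. A sign argument shows that it moves each eigenvalue of $\Sigma^{-1}\Sigma^*$ toward $1$. It also yields a potential function that prevents EM from stalling at the boundary.

For the counterexample, we use frequently observed pairs of leaves to confine the parameters to a line. With a second latent node, some edges can be forced to move a hundred times faster than others along this line. The likelihood of one rarely observed set is then not monotone on it.

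## 2 Models with a single latent node

### 2.1 The model and the objective

Let $G$ be a tree with leaves $[n]$ and latent nodes of degree at least $3$. A parameter $\theta$ consists of edge correlations $\rho_e\in[0,1]$ and leaf standard deviations $\sigma_i>0$. The leaves have law $x\sim N(0,\Sigma)$, where
$$\Sigma_{ij}=\sigma_i\sigma_j\prod_{e\in\mathrm{path}(i,j)}\rho_e .$$
The true parameter $\theta^*$ is non-trivial and has covariance $\Sigma^*$.

A *design* is a distribution $\pi$ on nonempty subsets of $[n]$. A sample is $(S,x_S)$, where $S\sim\pi$ is independent of $x$. We call $S$ *observed* if $\pi_S>0$. Let $H$ be the graph that joins two leaves when some observed set contains both. We always assume that $H$ has no isolated vertex.

The population log-likelihood is a constant minus
$$R(\theta)=\sum_S\pi_S D_S(\theta),\qquad D_S(\theta)=\mathrm{KL}\big(N(0,\Sigma^*_S)\,\|\,N(0,\Sigma_S)\big).$$
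Here $\Sigma_S$ is the principal submatrix on $S$, and $D_S=\infty$ if it is singular. The global maxima of the likelihood are the zeros of $R$.

In the rest of Section 2, $G$ is a star with latent node $y\sim N(0,1)$. Put $a_i=\sigma_i\rho_i$ and $\psi_i=\sigma_i^2(1-\rho_i^2)$, and write $b$ for the true value of $a$. Then
$$\Sigma=aa^\top+\operatorname{diag}(\psi),\qquad \Sigma^*=bb^\top+\operatorname{diag}(\psi^*),\qquad b,\psi^*>0.$$
The function $R$ is finite and smooth on
$$\Theta=\{a\ge0,\ \psi\ge0:\ \Sigma_S\succ0\text{ for all observed }S\}.$$

We have $R=0$ exactly when the variances are correct and $a_ia_j=b_ib_j$ on the edges of $H$. On a component with an odd cycle this forces $a=b$. On a bipartite component, the loadings on the two sides can be multiplied by $c$ and $1/c$ for $c$ near $1$. So $\theta^*$ is identifiable if and only if $H$ has no bipartite component. We call such designs *identifying*.

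Padding submatrices with zeros, define
$$M=\sum_S\pi_S\,\Sigma_S^{-1}(\Sigma^*_S-\Sigma_S)\Sigma_S^{-1},\qquad g=Ma,\qquad h_i=M_{ii}.$$
Then
$$dR=-\tfrac12\operatorname{tr}(M\,d\Sigma)=-\sum_i g_i\,da_i-\tfrac12\sum_i h_i\,d\psi_i. \tag{1}$$

Let $\gamma_S=\Sigma_S^{-1}a_S$, so that $\mathbb E_\theta[y\mid x_S]=\gamma_S^\top x_S$. Put
$$\tau_S=1-a_S^\top\gamma_S+\gamma_S^\top\Sigma_S^*\gamma_S,\qquad \tau=\sum_S\pi_S\tau_S.$$
The next two lemmas are computations, which we defer to Appendix A.

**Lemma 1.** *On $\Theta$ we have $\gamma_S\ge0$ and $\tau_S>0$ for every observed $S$, and*
$$\psi_ig_i=\sum_{S\ni i}\pi_S\big[(\Sigma^*_S\gamma_S)_i-a_i\tau_S\big]. \tag{2}$$

### 2.2 Population EM and the main statements

Given the current parameter $\theta$, draw $(S,x_S)$ from the truth. Then draw $y$ and the missing leaves from their conditional law under $\theta$, and call the resulting joint law $\nu$. The next iterate $\theta'$ maximizes $\mathbb E_\nu\log p_{\theta'}(x,y)$.

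As in Rubin and Thayer (1982), the unidentifiable variance of $y$ is held at $1$. Dagan et al. re-estimate it, which rescales the loadings after each step.

**Lemma 2.** *If $\theta$ is non-trivial, then so is $\theta'$, and*
$$a_i'=a_i+\frac{\psi_ig_i}{\tau},\qquad \psi_i'=r_i\psi_i,\quad\text{where } r_i=1+\psi_i\Big(h_i-\frac{g_i^2}{\tau}\Big). \tag{3}$$
*The objective decreases by*
$$R(\theta)-R(\theta')\ge\frac12\sum_i\Big(\frac{\psi_ig_i^2}{\tau}+r_i-1-\log r_i\Big). \tag{4}$$
*For each compact $\mathcal K\subset\Theta$ there is $c>0$ such that $a_i'\ge c\,a_j$ for all non-trivial $\theta\in\mathcal K$ and all edges $ij$ of $H$.*

**Theorem 1.** *For every design, each non-trivial stationary point of $R$ and each local minimum of $R$ on $\Theta$ satisfies $R=0$. For an identifying design, such a point equals $\theta^*$.*

**Theorem 2.** *For every design and every non-trivial $\theta^0$, the population EM iterates satisfy $R(\theta^t)\to0$. For an identifying design, $\theta^t\to\theta^*$ at a geometric rate.*

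We prove Theorem 1 in Section 2.3 and Theorem 2 in Sections 2.4 and 2.5.

### 2.3 One direction improves every marginal

For $a>0$, let $p_i=a_i/b_i$ and $P=\operatorname{diag}(p)$, so that $Pb=a$. Define a direction $v(\theta)$ by
$$\dot a_i=b_i-p_ia_i,\qquad \dot\psi_i=2p_i(\psi_i^*-\psi_i). \tag{5}$$
It is feasible, because $\dot\psi_i>0$ when $\psi_i=0$. Along it,
$$\begin{aligned}\dot\Sigma&=ba^\top+ab^\top-Paa^\top-aa^\top P+2P\operatorname{diag}(\psi^*-\psi)\\&=P(\Sigma^*-\Sigma)+(\Sigma^*-\Sigma)P.\end{aligned} \tag{6}$$
Since $P$ is diagonal, (6) also holds for every principal submatrix. In the next two proofs we fix $S$ and omit it from the notation.

**Lemma 3.** *Suppose that $a_S>0$, $\psi_S\ge0$ and $\Sigma_S\succ0$. If $u\ne0$ and $\Sigma_S^*u=\lambda\Sigma_Su$, then $u^\top P_S\Sigma_Su>0$.*

*Proof.* Both matrices are positive definite, so $\lambda>0$. Let $w=\Sigma u$, $\alpha=a^\top u$ and $\beta=b^\top u$. There are two expressions for $w$:
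$$w_i=\psi_iu_i+a_i\alpha,\qquad \lambda w_i=\psi_i^*u_i+b_i\beta. \tag{7}$$
If $\alpha\beta\ge0$, the second expression and $Pb=a$ give
$$\lambda\,u^\top Pw=\sum_ip_i\psi_i^*u_i^2+\alpha\beta>0.$$
If $\alpha\beta<0$, replace $u$ by $-u$ if necessary, so that $\alpha>0>\beta$. When $u_i>0$, the first expression in (7) gives $w_i>0$. When $u_i<0$, the second gives $w_i<0$. Hence $\sum_ip_iu_iw_i>0$. ∎

Let $\varphi$ be a smooth function on $(0,\infty)$ with $\varphi(1)=0$ and $(\lambda-1)\varphi'(\lambda)>0$ for $\lambda\ne1$. Define $D_S^\varphi=\sum_k\varphi(\lambda_k)$, where the $\lambda_k$ are the eigenvalues of $\Sigma_S^{-1}\Sigma_S^*$. The choice $\varphi(\lambda)=(\lambda-1-\log\lambda)/2$ gives $D_S$.

**Lemma 4.** *Under the assumptions of Lemma 3, the derivative of $D_S^\varphi$ along $v$ is negative unless $\Sigma_S=\Sigma_S^*$, in which case it is zero.*

*Proof.* Choose a basis with $\Sigma^*u_k=\lambda_k\Sigma u_k$ and $u_k^\top\Sigma u_l=\delta_{kl}$. The symmetric matrix $B=(\Sigma^*)^{1/2}\Sigma^{-1}(\Sigma^*)^{1/2}$ has orthonormal eigenvectors $(\Sigma^*)^{1/2}u_k/\sqrt{\lambda_k}$ and eigenvalues $\lambda_k$. The derivative of $D^\varphi=\operatorname{tr}\varphi(B)$ is therefore
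$$\operatorname{tr}\big(\varphi'(B)\dot B\big)=-\sum_k\lambda_k\varphi'(\lambda_k)\,u_k^\top\dot\Sigma u_k=-2\sum_k\lambda_k(\lambda_k-1)\varphi'(\lambda_k)\,u_k^\top P\Sigma u_k,$$
where the last step uses (6). By Lemma 3, this is negative unless every $\lambda_k$ equals $1$. ∎

Along the flow of $v$ we have $\dot p_i=1-p_i^2$, so $a\to b$ and then $\psi\to\psi^*$. Every non-trivial parameter is thus joined to the truth by a single path on which all the $D_S^\varphi$ are non-increasing.

*Proof of Theorem 1.* At a non-trivial stationary point, the derivative of $R$ along $v$ vanishes. Lemma 4 then gives $\Sigma_S=\Sigma_S^*$ for all observed $S$. The same argument applies to $\sum_S\pi_SD_S^\varphi$.

Now let $\theta$ be a local minimum on $\Theta$. The problem separates over the components of $H$, so we may assume that $H$ is connected. If $a>0$, Lemma 4 and the feasibility of $v$ give $R=0$.

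If $a$ has both zero and positive entries, some edge $ij$ of $H$ has $a_i=0<a_j$. For an observed set $S\supseteq\{i,j\}$, the vector $\gamma_S$ is nonnegative and nonzero. All entries of $\Sigma^*$ are positive, so (2) gives $g_i>0$. Increasing $a_i$ then decreases $R$, a contradiction.

If $a=0$, then $\psi>0$ and
$$M_{ii}=\Pr[i\in S]\,\frac{\Sigma^*_{ii}-\psi_i}{\psi_i^2},\qquad M_{ij}=\Pr[i,j\in S]\,\frac{b_ib_j}{\psi_i\psi_j}\quad(i\ne j). \tag{8}$$
Optimality in $\psi$ gives $M_{ii}=0$, so $b^\top Mb>0$. By (1), replacing $a$ by $\epsilon b$ changes $R$ by $-\epsilon^2b^\top Mb/2+O(\epsilon^4)$. This is again a contradiction. ∎

### 2.4 EM does not stall at the boundary

Theorem 1 does not yet imply convergence, because the update (3) slows down as $\psi_i\to0$. Several of the $\psi_i$ may tend to zero together with $R$ bounded, if those leaves are never observed jointly.

The iterates stay in $\mathcal K=\{\theta\in\Theta:R(\theta)\le R(\theta^0)\}$. This set is compact, since a bound on $D_S$ bounds the eigenvalues of $\Sigma_S$ above and away from zero. Hence $g$, $h$, $\tau$ and $1/\tau$ are bounded along the iterates. Summing (4) gives
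$$\sum_t\psi_i^t(g_i^t)^2<\infty,\qquad r_i^t\to1. \tag{9}$$
By (3), it follows that
$$\psi_i^tg_i^t\to0,\qquad \psi_i^th_i^t\to0,\qquad \theta^{t+1}-\theta^t\to0. \tag{10}$$
The set $\Omega$ of limit points of the iterates is therefore compact and connected.

**Lemma 5.** *Every point of $\Omega$ has $a>0$.*

*Proof.* Fix a component $C$ of $H$. By Lemma 2 and (10), points of $\Omega$ satisfy $a_i\ge ca_j$ along the edges of $H$. So either $a_C>0$ or $a_C=0$. In the second case, (8) and (10) give $\psi_i=\Sigma^*_{ii}$ for $i\in C$. Denote this value of the coordinates in $C$ by $\theta_C^\circ$.

By (3),
$$\|a_C'\|_1-\|a_C\|_1=\frac1\tau\sum_{j\in C}a_j\sum_{i\in C}\psi_iM_{ij}.$$
Each inner sum depends only on $\theta_C$, and by (8) it is positive at $\theta_C^\circ$. Hence there is $c'>0$ such that
$$\|a_C^{t+1}\|_1\ge(1+c')\|a_C^t\|_1 \tag{11}$$
whenever $\theta^t_C$ is near $\theta_C^\circ$.

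Suppose that $\theta_C^\circ$ lies in the projection of $\Omega$ to the coordinates in $C$. By (10) and (11), every nearby point of the projection has $a_C=0$, so $\theta_C^\circ$ is an isolated point of it. The projection is connected, so $\theta_C^t\to\theta_C^\circ$. This contradicts (11), because $a_C^t>0$. ∎

**Lemma 6.** *$R(\theta^t)\to0$.*

*Proof.* We first show that $g^t$ is small on average. By (3),
$$\frac1{\psi_i^{t+1}}-\frac1{\psi_i^t}=-\frac{h_i^t-(g_i^t)^2/\tau^t}{r_i^t},$$
which is bounded. Thus $\psi_i^t\ge c/(t+1)$ for some $c>0$, and (9) gives $\sum_t\|g^t\|^2/(t+1)<\infty$. Kronecker's lemma and the Cauchy–Schwarz inequality yield
$$\sum_{t<T}\|g^t\|=o(T). \tag{12}$$

Suppose that $R(\theta^t)$ decreases to a positive limit. By (1) and (5), the rate at which $R$ decreases along $v$ is
$$\Phi=\sum_i(b_i-p_ia_i)g_i+\sum_ip_i(\psi_i^*-\psi_i)h_i.$$
Lemmas 4 and 5 show that $\Phi>0$ on $\Omega$. So there is $\kappa>0$ with $\Phi(\theta^t)\ge\kappa$ for all large $t$.

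Consider the nonnegative potential
$$V=\sum_i\frac{a_i\psi_i^*}{b_i\psi_i}.$$
We evaluate everything at time $t$ and apply (3), followed by (9) and (10):
$$\begin{aligned}V^{t+1}-V^t&=\sum_i\frac{\psi_i^*}{b_ir_i}\Big(\frac{g_i+a_ig_i^2}{\tau}-a_ih_i\Big)\\&=-\sum_ip_i\psi_i^*h_i+O(\|g\|)+o(1)\\&=-\Phi+O(\|g\|)+o(1).\end{aligned}$$
Summing and using (12) gives $V^T\le-\kappa T+o(T)$, which contradicts $V\ge0$. ∎

### 2.5 Rate of convergence and finite samples

*Proof of Theorem 2.* The first claim is Lemma 6. For an identifying design, $\theta^*$ is the only zero of $R$ in $\mathcal K$, so $\theta^t\to\theta^*$.

For the rate we use the classical linearization of Dempster et al. By (1) and (3), the Jacobian of the EM map at $\theta^*$ is $I-\mathcal I_c^{-1}\mathcal I_o$. Here
$$\mathcal I_c=\operatorname{diag}\big(1/\psi_i^*,\ 1/(2\psi_i^{*2})\big),\qquad \mathcal I_o=\nabla^2R(\theta^*)$$
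are the Fisher informations of the complete and the observed data, so $\mathcal I_o\preceq\mathcal I_c$.

A null vector of $\mathcal I_o$ has $\dot\Sigma_S=0$ for all observed $S$. Then $\dot a_i/b_i+\dot a_j/b_j=0$ on the edges of $H$, which forces $\dot a=0$ and hence $\dot\psi=0$. So $\mathcal I_o\succ0$, and the EM map is a contraction near $\theta^*$ in the norm defined by $\mathcal I_c$. ∎

**Corollary 1.** *Fix $\theta^*$, an identifying design and a non-trivial $\theta^0$. There are $C>0$ and $q\in(0,1)$, depending on these, with the following property. For $\delta\in(0,1)$ and $m\ge C\log(2/\delta)$ samples, with probability at least $1-\delta$, the sample EM iterates satisfy*
$$\|\hat\theta^t-\theta^*\|\le Cq^t+C\sqrt{\log(2/\delta)/m}\qquad\text{for all }t.$$

The proof is in Appendix A. Unlike the complete-data bounds of Dagan et al., these constants are not explicit in $n$.

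## 3 Models with several latent nodes

### 3.1 Edge lengths and the main statement

Write $\ell_e=-\log\rho_e\in[0,\infty]$, and let $d_{ij}$ be the length of the path between leaves $i$ and $j$. The pair divergence $D_{\{i,j\}}$ vanishes exactly when $\sigma_i$, $\sigma_j$ and $d_{ij}$ take their true values.

On a general tree we root $G$ at a latent node, and the M-step regresses each other node on its parent. This induces a map on $(\rho,\sigma)$. The next theorem holds whether or not the variance of the root is re-estimated.

**Theorem 3.** *There is an absolute constant $N_0$ such that the following holds for every tree $G$ that has an edge with at least $N_0$ leaves on each side.*

1. *There are a non-trivial $\theta^*$ and a design with $\pi_S>0$ for all nonempty $S$, such that $R$ has a local minimum $\tilde\theta$ with $R(\tilde\theta)>0$.*
2. *If $G$ has exactly two latent nodes, then $\tilde\theta$ can be chosen to be a non-trivial strict local minimum, to which population EM converges from all nearby initializations.*

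Every binary tree with $n$ leaves has an edge with at least $n/3$ leaves on each side, so part 1 covers all large binary trees. In part 1, some edges of $\tilde\theta$ may have correlation $1$. Part 2 shows that the uniqueness theorem of Dagan et al. does not extend to missing leaves.

### 3.2 A line on which a marginal is not monotone

Fix $k=100$ and $J=[0.02,\,0.1]$. Let $S_0$ consist of a set $A$ of $N$ leaves and one further leaf $o$. Put $\epsilon=N^{-1/3}$, and let $\rho\in(0,1)$.

Consider the star model on $S_0$ with unit variances, correlation $\epsilon e^{kt}$ for each leaf in $A$, and correlation $\rho e^{-t}$ for $o$. Let $f(t)$ be its divergence $D_{S_0}$ when the truth is the model with $t=0$.

**Lemma 7.** *There are $\rho$ and $N$ such that $\epsilon e^{kt}<1$ on $J$ and $f(0.04)<\min\{f(0.02),f(0.1)\}$.*

*Proof.* Write $E=e^{kt}$ and $r=\rho e^{-t}$. Replace $x_A$ by $X=(N\epsilon)^{-1}\sum_{i\in A}x_i$ together with $N-1$ orthonormal contrasts. The contrasts are independent of one another and of $(X,x_o)$, and each has variance $1-\epsilon^2E^2$. Their total contribution to $f(t)$ is $O(N\epsilon^4)$, which tends to $0$ as $N\to\infty$. Also,
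$$\operatorname{Var}X=E^2+\frac{1-\epsilon^2E^2}{N\epsilon^2}\to E^2,\qquad \operatorname{Cov}(X,x_o)=Er.$$
The formula for the KL divergence of two bivariate Gaussians gives
$$2f(t)+2+\log(1-\rho^2)\ \longrightarrow\ 2kt+\log(1-r^2)+\frac{1+E^{-2}-2\rho r/E}{1-r^2}.$$
As $\rho\to1$, the right side tends to
$$F(t)=2kt+\log(1-e^{-2t})+1+\frac{(e^{-t}-e^{-kt})^2}{1-e^{-2t}}.$$
Direct evaluation gives $F(0.02)>19.9$, $F(0.04)<18.1$ and $F(0.1)>23.7$. Choose $\rho$ close to $1$, and then $N$ large. ∎

### 3.3 Pairs of leaves confine the parameters to the line

Fix these values of $\rho$ and $N$, and set $N_0=3(N+2k)$. Let $e=y_1y_2$ be the edge in Theorem 3.

Root the two sides of $e$ at $y_1$ and $y_2$. List the leaves of each side in depth-first order, so that the leaves below any node form an interval. We assign an integer *slope* to each edge, and the slope of a leaf means that of its pendant edge.

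- The edge $e$ has slope $1$. All other internal edges have slope $0$.
- On each side, the leaves in positions $3,6,\dots,6k$ receive the slopes $\pm1,\dots,\pm k$.
- On the first side, the next $N-1$ positions divisible by $3$ also receive slope $-k$.
- All remaining leaves have slope $0$.

On each side, the first and last leaves have slope $0$. Between any two leaves of nonzero slope there are at least two leaves of slope $0$.

Let $A$ be the $N$ leaves of slope $-k$ on the first side, and let $o$ be the leaf of slope $1$ on that side. Define $\theta(0)$ by unit variances and the following lengths:

- $-\log\epsilon$ for the leaves in $A$, and $-\log\rho$ for $o$;
- $11$ for $e$ and for all other pendant edges;
- $0$ for all other internal edges.

Obtain $\theta(t)$ by adding $t$ times its slope to each length. For $t\in J$, all pendant edges have positive length. For now we take $\theta(0)$ as the truth, so that $D_{S_0}(\theta(t))=f(t)$.

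Call a pair of leaves *tied* if the slopes on the path between them sum to zero. Define
$$U(\theta)=\sum_{\{i,j\}\text{ tied}}D_{\{i,j\}}(\theta),\qquad t(\theta)=\ell_e-11.$$
By construction $U(\theta(t))=0$. The next lemma is a partial converse.

**Lemma 8.** *If $U(\theta)=0$ and $t(\theta)=t\in J$, then all $\sigma_i$ equal $1$ and $D_{S_0}(\theta)=f(t)$. If $G$ has two latent nodes, then $\theta=\theta(t)$.*

*Proof.* Every leaf is tied to a leaf of opposite slope on its own side. So all variances are $1$, and all tied pairs have their true distances.

We first show that certain internal edges collapse. Let $w\ne y_1$ be a node of the first side with two leaves $i,i'$ of slope $0$ below it. The first and last leaves of that side lie below different children of $y_1$, so one of them, say $j$, is not below $w$. Let $j'$ be the leaf of slope $-1$ on the second side. All pairs among $i,i',j,j'$ are tied, so the edge above $w$ has length at most
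$$\tfrac12(d_{ij}+d_{i'j'}-d_{ii'}-d_{jj'})=\tfrac12(d^*_{ij}+d^*_{i'j'}-d^*_{ii'}-d^*_{jj'})=0.$$
The same holds for the ancestors of $w$ other than $y_1$, so $w$ is at distance $0$ from $y_1$. The second side is symmetric.

Now take two leaves on the same side that are tied, or that both lie in $S_0$. Their slopes are both zero or both nonzero. In either case their lowest common ancestor has two leaves of slope $0$ below it. Hence their distance is the sum of their depths, where depth means distance to the root of their side.

Let $z_i$ be the depth of leaf $i$ minus its true depth. The tied pairs give the linear equations
$$z_i+z_j=0\quad\text{on one side},\qquad z_i+t+z_j=0\quad\text{across }e. \tag{13}$$
By the first equation, $z_i$ depends only on the side and the slope $s$ of $i$. Write its values on the two sides as $\alpha_s$ and $\beta_s$. Then $\alpha_{-s}=-\alpha_s$ and $\beta_{-s}=-\beta_s$, and $\alpha_0=\beta_0=0$ because each side has at least three leaves of slope $0$.

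Slopes $s$ and $-s-1$ on opposite sides are tied, so for $0\le s<k$,
$$\beta_{s+1}=\alpha_s+t,\qquad \alpha_{s+1}=\beta_s+t.$$
Thus $\alpha_s=\beta_s=st$. All depths agree with those of $\theta(t)$, and both claims follow. ∎

### 3.4 A spurious local maximum

*Proof of Theorem 3.* For small $\delta>0$, choose the design for which $R$ is proportional to
$$R_\delta=U+\delta D_{S_0}+\delta^2\sum_{S\ne\emptyset}D_S.$$
Let $\mathcal N$ be the set of parameters with $t(\theta)\in J$ and all $\sigma_i\in[1/2,2]$. It is compact in the coordinates $(\rho,\sigma)$. Let $\partial\mathcal N$ be the part of it where one of these constraints is tight. As long as $\Sigma^*\succ0$, each $D_S$ is a jointly continuous function of $(\theta,\theta^*)$ with values in $[0,\infty]$.

We claim that for small $\delta$,
$$\min_{\partial\mathcal N}R_\delta>R_\delta(\theta(0.04))=\delta f(0.04)+O(\delta^2). \tag{14}$$
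To see this, take $\delta\to0$ and any points $\theta_\delta\in\mathcal N$ with $R_\delta(\theta_\delta)\le R_\delta(\theta(0.04))$. Every limit point $\theta$ of the $\theta_\delta$ satisfies
$$U(\theta)=0,\qquad D_{S_0}(\theta)\le f(0.04). \tag{15}$$
By Lemmas 7 and 8, no point of $\partial\mathcal N$ satisfies (15). This proves (14).

*Part 1.* Fix such a $\delta$, and give each zero-length edge of the truth a small positive length. The truth becomes non-trivial, and the strict inequality in (14) persists by continuity and compactness.

A minimizer $\tilde\theta$ of $R_\delta$ on $\mathcal N$ thus avoids $\partial\mathcal N$, and so is a local minimum in the full parameter space. If $R_\delta(\tilde\theta)$ were $0$, all leaf distances would be correct. These determine $\ell_e$, so we would have $t(\tilde\theta)=0\notin J$.

*Part 2.* With two latent nodes, $\theta(0)$ is already non-trivial, and so is every point of the segment $\theta(J)$. By (15) and Lemma 8, the minimizers $\tilde\theta$ approach this segment as $\delta\to0$. They are therefore non-trivial for small $\delta$.

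We next show that $\tilde\theta$ is an isolated stationary point. Near the segment, work with lengths and standard deviations, and use the coordinates $t=t(\theta)$ and $\xi=\theta-\theta(t)$. Each $D_{\{i,j\}}$ has a positive definite Hessian in $(\sigma_i,\sigma_j,d_{ij})$ at its zero. The system (13) with $t=0$ has only the zero solution. Hence $\nabla_\xi^2U\succ0$ along the segment.

For small $\delta$, the function $R_\delta$ is therefore strongly convex in $\xi$ on a fixed tube around the segment. By the analytic implicit function theorem, it has a unique critical point $\xi_\delta(t)$ in each cross-section, and $\xi_\delta$ is analytic on a neighborhood of $J$.

The stationary points of $R_\delta$ in the tube correspond to the critical points of $t\mapsto R_\delta(t,\xi_\delta(t))$. This analytic function is non-constant by (14), so it has finitely many critical points in $J$. Thus $\tilde\theta$ is an isolated stationary point, and hence a strict local minimum.

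Finally, consider the EM map, which is continuous near $\tilde\theta$. By Fisher's identity, the M-step objective and the log-likelihood have the same gradient at the current parameter. The M-step consists of Gaussian regressions, so its only critical point is its maximizer. Hence EM fixes the stationary points of $R_\delta$ and strictly decreases $R_\delta$ elsewhere.

Take a closed ball $\mathcal B$ of non-trivial parameters around $\tilde\theta$, in which $\tilde\theta$ is the only stationary point and the only minimizer. The sets
$$\{\theta\in\mathcal B:R_\delta(\theta)\le R_\delta(\tilde\theta)+\eta\}$$
are neighborhoods of $\tilde\theta$ that shrink to it as $\eta\to0$. For small $\eta$, continuity and monotonicity make such a set invariant under EM. At a limit point of an orbit in this set, an EM step does not decrease $R_\delta$. That limit point is therefore stationary, and so equals $\tilde\theta$. ∎

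## References

- D. Clancy Jr., H. Lyu and S. Roch (2025). Likelihood landscape of binary latent model on a tree. arXiv:2501.17622.
- Y. Dagan, C. Daskalakis and A. V. Kandiros (2022). EM's convergence in Gaussian latent tree models. *COLT*. arXiv:2211.11904.
- C. Daskalakis, C. Tzamos and M. Zampetakis (2017). Ten steps of EM suffice for mixtures of two Gaussians. *COLT*.
- A. P. Dempster, N. M. Laird and D. B. Rubin (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. Roy. Statist. Soc. B* 39.
- S. Fattahi and S. Sojoudi (2020). Exact guarantees on the absence of spurious local minima for non-negative rank-1 robust principal component analysis. *JMLR* 21. arXiv:1812.11466.
- C. Finkbeiner (1979). Estimation for the multiple factor model when data are missing. *Psychometrika* 44.
- K. Hirose et al. (2013). Full information maximum likelihood estimation in factor analysis with a lot of missing values. arXiv:1312.5458.
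- Y. Ma, A. Olshevsky, V. Saligrama and C. Szepesvári (2020). Gradient descent for sparse rank-one matrix completion for crowd-sourced aggregation of sparsely interacting workers. *JMLR* 21. arXiv:1904.11608.
- D. B. Rubin and D. T. Thayer (1982). EM algorithms for ML factor analysis. *Psychometrika* 47.
- A. J. Swain (1975). A class of factor analysis estimation procedures with common asymptotic sampling properties. *Psychometrika* 40.
- G. Vinci (2024). Linked factor analysis. arXiv:2401.02953.
- P. Wang, P. Chen, R. Jiang and L. Balzano (2026). On the benign optimization landscape and geometry of heteroscedastic probabilistic PCA. arXiv:2606.27189.
- J. Xu, D. Hsu and A. Maleki (2016). Global analysis of expectation maximization for mixtures of two Gaussians. *NeurIPS*.

## A Deferred proofs for Section 2

*Proof of Lemma 1.* For $\psi>0$, put $W=\sum_{j\in S}a_j^2/\psi_j$. The Sherman–Morrison formula gives
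$$(\gamma_S)_i=\frac{a_i/\psi_i}{1+W}\ge0,\qquad 1-a_S^\top\gamma_S=\frac1{1+W}\ge0.$$
Both inequalities extend to $\Theta$ by continuity. If $\gamma_S=0$, then $\tau_S=1$. Otherwise $\tau_S\ge\gamma_S^\top\Sigma_S^*\gamma_S>0$.

Since $\operatorname{diag}(\psi_S)\Sigma_S^{-1}=I-a_S\gamma_S^\top$, we have
$$\operatorname{diag}(\psi_S)\Sigma_S^{-1}(\Sigma_S^*-\Sigma_S)\gamma_S=(I-a_S\gamma_S^\top)(\Sigma_S^*\gamma_S-a_S)=\Sigma_S^*\gamma_S-\tau_Sa_S.$$
Averaging over $S$ gives (2). ∎

*Proof of Lemma 2.* Up to a constant, the M-step maximizes
$$Q(a',\psi')=-\frac12\sum_i\Big(\log\psi_i'+\frac{\mathbb E_\nu(x_i-a_i'y)^2}{\psi_i'}\Big).$$
We have $\mathbb E_\nu y^2=\tau$, so $a_i'=\mathbb E_\nu[x_iy]/\tau$ and $\psi_i'=\mathbb E_\nu(x_i-a_i'y)^2$.

Fisher's identity states that $\nabla Q=-\nabla R$ at the current parameter. By (1), this reads
$$\mathbb E_\nu[(x_i-a_iy)y]=\psi_ig_i,\qquad \mathbb E_\nu(x_i-a_iy)^2=\psi_i+\psi_i^2h_i.$$
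Together with $\mathbb E_\nu(x_i-a_iy)^2=\psi_i'+\tau(a_i'-a_i)^2$, these give (3). They also show that $Q(\theta')-Q(\theta)$ equals the right side of (4). The standard EM inequality $R(\theta)-R(\theta')\ge Q(\theta')-Q(\theta)$ then proves (4).

By (2) and (3),
$$\tau a_i'=\sum_{S\ni i}\pi_S(\Sigma_S^*\gamma_S)_i+a_i\sum_{S\not\ni i}\pi_S\tau_S,$$
and every term is nonnegative. For an edge $ij$ of $H$, choose an observed $S\supseteq\{i,j\}$. Then
$$\tau a_i'\ge\pi_S\Big(\min_{u,v}\Sigma^*_{uv}\Big)\|\gamma_S\|_1,\qquad a_j=(\Sigma_S\gamma_S)_j\le\Big(\max_{u,v}\Sigma_{uv}\Big)\|\gamma_S\|_1.$$
This gives $a_i'\ge ca_j$ on compact sets, and in particular $a'>0$. Finally, $\psi'>0$ because $\nu$ is a mixture of non-degenerate Gaussians. ∎

*Proof of Corollary 1.* Sample EM is the map (3) with each $\pi_S$ and $\Sigma_S^*$ replaced by the empirical frequency and second-moment matrix of the set $S$. Let $\eta$ be the largest entrywise error in these finitely many statistics. By Bernstein's inequality, $\eta\le C_1\sqrt{\log(2/\delta)/m}$ with probability at least $1-\delta$. The map is smooth in the statistics and in $\theta$.

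By the proof of Theorem 2, the population map contracts a ball around $\theta^*$ by a factor $q<1$. The population orbit enters the interior of this ball at some time $t_0$. If $\eta$ is below a constant, the sample orbit is in the ball at time $t_0$ and stays there. Its distance $\Delta_t$ from $\theta^*$ then satisfies $\Delta_{t+1}\le q\Delta_t+C_2\eta$. Iterating gives the bound, and the first $t_0$ steps are absorbed into $C$. ∎
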